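# Complexity of Neutral Combinatorial Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fortnow, Lambert, Pennock and Wortman proved that the prices of the logarithmic market scoring rule (LMSR) are #P-hard to compute for subset betting, pair betting and Boolean betting. We show that the choice of pricing rule is almost irrelevant. Call a market maker *neutral* if it gives equal probability to outcomes on which it owes equal amounts. In all three markets, every neutral market maker with polynomially bounded loss has #P-hard prices, even when only polynomially many shares are sold. Hardness persists if the market maker merely avoids a fraction $n^{-\gamma}$, $\gamma<1/2$, of the loss it would suffer by never changing its prices. We also determine which Boolean predicates lead to hardness. For bets on two events we find the exact exponent: avoiding a fraction $n^{-\gamma}$ is #P-hard for every $\gamma<1$, while a fraction $1/(200n)$ can be avoided in polynomial time.

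## 1 Introduction

A market maker stands ready to sell any bet that a trader asks for, and protects itself by moving its prices as the bets arrive. In a combinatorial market the bets concern a huge outcome space, such as the finishing orders of $n$ horses or the joint results of $n$ elections. Consistent prices must come from a probability distribution on that space.

Hanson's LMSR [8] gives each outcome a probability that is exponential in the amount owed on it. Chen et al. [5] showed that the resulting prices are #P-hard to compute for three simple kinds of bets: "horse A runs third," "horse A finishes ahead of horse B," and "at least one of these two events occurs." One might hope to escape by using another scoring rule, by adjusting liquidity as trade goes on, or by accepting a larger loss.

We show that these changes fail as long as the market maker remains *neutral*, meaning that two outcomes with the same total payout get the same probability. Every differentiable cost function that treats outcomes symmetrically has this property. We assume no formula for the prices, and no continuity, monotonicity or path independence.

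Our benchmark is the *frozen* market maker, which always quotes uniform probabilities. It is neutral and easy to run, but its loss is unbounded. Our main result is that, in each of the three markets, **any neutral market maker that saves even a fraction $n^{-\gamma}$ of the frozen loss, for a fixed $\gamma<1/2$, has #P-hard prices** (Theorems 3, 5 and 8). LMSR saves the whole of this loss up to an additive polynomial, so its hardness is a special case. For bets on two events, we show that the boundary between easy and hard lies at a saving of $n^{-1+o(1)}$ (Theorems 10 and 11).

The usual way to prove such hardness is to buy shares until the distribution is exponentially close to uniform on the outcomes of largest payout. With polynomially many shares, bounded loss guarantees only inverse-polynomial closeness, which is too coarse for counting. A partial saving need not put any probability on those outcomes. Interpolating between market states is also unavailable, since the market maker may use a different rule in each state.

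We instead extract a hard quantity from a single price vector. Alongside the bets that encode a counting problem, we buy a *reservoir* of simple bets. Neutrality forces linear identities between the prices of securities that link the two parts. These identities let us cancel the unknown pricing rule.

## 2 Related work

Chen et al. [5] reduce from the permanent, linear extensions and #2-SAT. We start from the same problems and, like them, recover counts from ratios.

The work closest to ours is that of Papireddygari, Wang, Waggoner and Pennock [13]. They reduce #2-SAT to pricing for the constant log utility market maker. Their Proposition 2.3 extends this to a class of symmetric, additively separable utilities whose inverse marginal utility is a power function. Our results need neither separability nor a functional form, cover permutation markets, and allow unbounded loss.

Abernethy, Chen and Vaughan [1] give an efficient market maker for subset betting with consistent prices and bounded loss, by optimizing over doubly stochastic matrices. So neutrality cannot be dropped from our theorem. The permanent algorithm of Jerrum, Sinclair and Vigoda [10] estimates LMSR subset prices to inverse-polynomial error in randomized polynomial time, so high precision is also needed. Hossain, Wang and Yu [9] relate several scoring rules to range queries, and obtain algorithms and data-structure lower bounds.

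Liu and Meng [11] classify the complexity of counting permutations that satisfy ordering constraints. Sinclair and Srivastava [14] prove hardness of averages in spin systems, and Arenas, Schild and Subercaseaux [2] prove hardness of counting orderings by amplification and interpolation. In these works the weights on configurations are specified by the problem. Here an adversary chooses them after seeing the instance.

Our reservoir is modeled on the heat bath of statistical mechanics, where a large system fixes the temperature of a small one. The rook-number and Fourier expansions that we use to analyze it are classical; see [12] for the latter.

## 3 Background

### 3.1 Neutral Market Makers

A market of size $n$ has a finite outcome space $\Omega$ and a set of securities, which are functions $\Omega\to\{0,1\}$. The symbols $\mathbb E$ and $\Pr$ refer to the uniform distribution. For another distribution $\mu$, we write $\mu(F)$ for the expectation of a function or the probability of an event $F$.

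An *order* is a bundle of securities in nonnegative integer quantities, bought in one transaction. We identify it with its payoff function. A *history* is a sequence of orders $G_1,\dots,G_t$, with total payout $Q=G_1+\dots+G_t$.

A *market maker* quotes a price for each security after every history, and charges for each order. We require the quotes to be binding in a weak sense: the charge for an order is at most the larger of its quoted values just before and just after the transaction.

**Definition.** A market maker is *neutral* if after every history there is a distribution $\mu$ on $\Omega$ such that each security $S$ has price $\mu(S)$, and $\mu(\omega)=\mu(\omega')$ whenever $Q(\omega)=Q(\omega')$.

The *loss* on a history is $\max Q$ minus the total charges. The frozen market maker quotes $\mathbb E S$ and loses $\max Q-\mathbb EQ$.

**Definition.** A market maker has *saving* $\varepsilon=\varepsilon(n)$ if there is a polynomial $\Lambda$ such that, for every $n$ and every history, its loss is at most
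$$(1-\varepsilon)(\max Q-\mathbb EQ)+\Lambda(n).$$

Saving $1$ means polynomially bounded loss. A given saving implies every smaller one.

The main examples come from *symmetric cost functions*. These are convex differentiable functions $C:\mathbb R^\Omega\to\mathbb R$ that are invariant under permuting coordinates and whose gradients are probability vectors. The market maker charges $C(Q+G)-C(Q)$ and quotes $\mu=\nabla C(Q)$. Convexity makes the quotes binding, and symmetry gives neutrality. We call $C$ *smooth* if
$$\|\nabla C(Q)-\nabla C(Q')\|_1\le 2^{\mathrm{poly}(n)}\|Q-Q'\|_\infty .$$
LMSR, with $C(Q)=b\ln\sum_\omega e^{Q(\omega)/b}$ for fixed $b>0$, is smooth and has loss at most $b\ln|\Omega|$. Other sources of neutral market makers are symmetric scoring rules and utility-based market makers with a uniform prior [6].

### 3.2 Complexity of Counting

The *pricing problem* takes $n$, a history and a security, with all numbers written in unary. We say that pricing within error $2^{-n^\delta}$ is #P-hard if every oracle of that accuracy allows all #P functions to be computed in polynomial time.

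Three counting problems are known to be #P-hard: the permanent of a 0-1 matrix [15], the number of linear extensions of a partial order [4], and the number of vertex covers of a graph, which is monotone #2-SAT [16]. We use them in the following form.

**Lemma 1.** *In each case below, it is #P-hard to compute $\rho$ within error $2^{-m^2}$.*

* **(a)** *A bipartite graph has $m$ candidates, including $a$, and $h$ positions, $1\le h\le m$. Some matching covers all positions. The number $\rho$ is the fraction of such matchings that avoid $a$.*
* **(b)** *A partial order on $m$ elements has a least element $a_0$, and an element $a$ that is second or third in every linear extension. The number $\rho$ is the fraction of linear extensions in which $a$ is third.*
* **(c)** *A graph on $\{1,\dots,m\}$ has at least one edge. The number $\rho$ is the fraction of its vertex covers that contain vertex $1$.*

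*Proof.* For large $m$, the denominator of $\rho$ is at most $m!$. Continued fractions therefore recover $\rho$ exactly.

(a) Given a square 0-1 matrix, let $N_j$ count the matchings of its first $j$ columns into its rows, with $N_0=1$. If $N_{j-1}=0$, the permanent is zero. Otherwise keep the first $j$ columns and add a row $a$ adjacent only to column $j$. Then $\rho=N_j/(N_j+N_{j-1})$, which determines $N_j$.

(b) Let $N(P)$ count the linear extensions of $P$, and let $v$ be minimal in $P$. Add an element $a$ below all of $P-v$, and an element $a_0$ below everything. Then $\rho=N(P-v)/(N(P)+N(P-v))$, which determines $N(P)$ from $N(P-v)$.

(c) The covers containing vertex $1$ correspond to the covers of the graph with that vertex deleted. Delete vertices until no edge remains, and multiply the ratios. ∎

### 3.3 Moving the Prices

In all our markets, the negative of a security equals a sum of securities plus a constant. Hence every integer combination of securities is an order, up to an additive constant. The next lemma is our only use of the loss guarantee.

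**Lemma 2.** *Suppose a neutral market maker has saving $\varepsilon\ge1/n$. Let $G$ be a constant plus an integer combination of securities with polynomially bounded coefficients, and suppose $D=\max G-\mathbb EG\ge1$. For large $n$, polynomially many pricing queries give all prices, to the oracle's accuracy, under a distribution $\mu$ whose density is a function of $G$ and which satisfies*
$$\mu(G)\ge\mathbb EG+\varepsilon D/3 .$$

*Proof.* We may assume that $G$ is an order and that $\Lambda(n)$ is a positive integer. Submit $G$ a total of $T=2n\Lambda(n)$ times. Let $\mu_0,\dots,\mu_T$ be the successive distributions. By neutrality, each has a density that is a function of $G$.

The loss guarantee implies that the charges total at least
$$T(\mathbb EG+\varepsilon D)-\Lambda(n)\ge T(\mathbb EG+\varepsilon D/2).$$
Since quotes are binding, some $t$ has $\mu_t(G)\ge\mathbb EG+\varepsilon D/2$. The oracle estimates each $\mu_t(G)$ within $\mathrm{poly}(n)2^{-n^\delta}<\varepsilon/12$. Choose the $t$ with the largest estimate. ∎

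**Conventions.** In Sections 4 and 5, fix constants
$$0<2\gamma<\delta\le1 .$$
Given an instance of size $m$ from Lemma 1, we use a market of size $n=m^\alpha$, where $\alpha=\lceil 20/(\delta-2\gamma)\rceil$. Put $R=\lceil n^\gamma\rceil$. Saving $n^{-\gamma}$ implies saving $1/R$, and
$$R^2m^{20}\le4n^\delta\le 4n,\qquad \log n=O(\log m).\tag{1}$$
Throughout the paper, $m$ exceeds a sufficiently large constant. Smaller instances are solved by enumeration.

## 4 Neutral Market Makers for Permutation Betting

Here an outcome is a permutation $\sigma$ of $n$ candidates, and $\sigma(i)$ is the position of candidate $i$. We treat the two languages of Chen et al. [7].

### 4.1 Subset Betting

The security $\langle i|j\rangle$ pays 1 when $\sigma(i)=j$. General subset bets are sums of these securities, and we need only the simple ones.

**Theorem 3.** *For every neutral subset betting market maker with saving $n^{-\gamma}$, pricing within error $2^{-n^\delta}$ is #P-hard.*

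*Proof.* Take an instance of Lemma 1(a). Let $H(\sigma)\le h$ count the edges $(i,j)$ of the graph with $\sigma(i)=j$. Put
$$W=m^2,\qquad M=Rm^5 .$$
By (1), $M^2=o(n)$ and $M\log n=o(n^\delta)$.

Choose new positions $u_0,\dots,u_M$, a new candidate $a_0$, and disjoint sets $\Psi_1,\dots,\Psi_M$ of further new candidates with $|\Psi_d|=d$. The *reservoir pairs* are the pairs $(i,u_d)$ with $i\in\Psi_d$. Let $B(\sigma)\le M$ count the reservoir pairs that occur in $\sigma$, and set
$$G=WH+B.$$
We have $\max G=Wh+M$ and $0\le\mathbb EG\le1$. Lemma 2 gives the prices under a distribution $\mu(\sigma)=\psi(G(\sigma))/n!$ with $\mu(G)\ge m^5/3$. Set $\psi=0$ at integers that $G$ does not attain, and write $\Delta\psi(k)=\psi(k+1)-\psi(k)$.

*Step 1: prices reveal averages of the differences of $\psi$.* Fix $c\in\{a,a_0\}$ and $0\le d\le M$. Newton's formula gives
$$\psi(WH+B)=\sum_{\ell=0}^M\binom B\ell\,\Delta^\ell\psi(WH).$$
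Here $\binom B\ell$ counts the sets of $\ell$ reservoir pairs that occur in $\sigma$. If $\sigma(c)=u_d$, such a set uses distinct positions other than $u_d$. The number $r_{d,\ell}$ of possible sets is given by
$$\sum_{\ell=0}^M r_{d,\ell}\,x^{M-\ell}=\prod_{0\le d'\le M,\ d'\ne d}(x+d').\tag{2}$$

Each possible set occurs together with $(c,u_d)$ with probability $1/(n)_{\ell+1}$, where $(n)_k$ is the falling factorial. Conditional on this event, the law of $H$ depends only on $\ell$ and $c$. Let $H^c_\ell$ have that law. Then
$$\mu\langle c|u_d\rangle=\sum_{\ell=0}^M r_{d,\ell}\,\frac{\mathbb E\,\Delta^\ell\psi(WH^c_\ell)}{(n)_{\ell+1}}.\tag{3}$$

Lagrange interpolation at $0,-1,\dots,-M$ expresses each $x^{M-\ell}$ as a combination of the polynomials (2), with rational coefficients of absolute value at most $M^M$. So we can invert (3) and compute
$$z^c_\ell=\frac{(n-\ell-1)_h}{\ell!}\,\mathbb E\,\Delta^\ell\psi(WH^c_\ell)$$
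within error $n^{O(M)}2^{-n^\delta}\le1$.

Let $N^c$ count the matchings in the graph that cover all $h$ positions and avoid $c$. Thus $N^{a_0}\ge1$ and $N^a=\rho N^{a_0}$. Since $\Pr[H^c_\ell=h]=N^c/(n-\ell-1)_h$,
$$\left|z^c_\ell-N^c\,\frac{\Delta^\ell\psi(Wh)}{\ell!}\right|\le n^m\max_{0\le i<h}\frac{|\Delta^\ell\psi(Wi)|}{\ell!}.\tag{4}$$

*Step 2: for some $\ell$, the term $H=h$ dominates.* Define
$$A_i=\max_{0\le j\le M}\frac{\psi(Wi+j)}{j!}.$$
The identities
$$\frac{\Delta^\ell\psi(k)}{\ell!}=\sum_{j=0}^\ell\frac{(-1)^{\ell-j}}{(\ell-j)!}\frac{\psi(k+j)}{j!},\qquad \frac{\psi(k+j)}{j!}=\sum_{\ell=0}^j\frac1{(j-\ell)!}\frac{\Delta^\ell\psi(k)}{\ell!}$$
show that
$$\frac{A_i}e\le\max_{0\le\ell\le M}\frac{|\Delta^\ell\psi(Wi)|}{\ell!}\le eA_i.\tag{5}$$

We first bound $A_h$ from below. For $0\le j\le M$, the event $G=Wh+j$ forces $B\ge j$, and
$$\Pr[B\ge j]\le\mathbb E\binom Bj\le\frac{M^{2j}}{j!\,(n-M)^j}\le\frac{2^{-j}}{j!}.$$
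Hence $\mu(G=Wh+j)\le2^{-j}A_h$. It follows that
$$m^5/3\le\mu(G)\le Wh+m^4+M2^{-m^4}A_h,$$
and so $A_h\ge2^{m^4}/M$.

Next let $0\le k<Wh$, and note that $Wh\le m^3\le M$. Fix $k$ reservoir pairs with distinct positions. They all occur with probability at least $n^{-k}$. Given that they do, some other pair counted by $G$ occurs with probability at most $(m^2+M^2)/(n-k)\le1/2$. Thus $\Pr[G=k]\ge n^{-k}/2$, and
$$\psi(k)\le2n^{m^3}\le A_h/W!.\tag{6}$$

We claim that $A_i\le A_h/W!$ for every $i<h$. Terms with $Wi+j<Wh$ are bounded by (6). For the other terms, $Wi+j=Wh+j'$ with $0\le j'\le j-W$, so
$$\frac{\psi(Wi+j)}{j!}\le A_h\frac{j'!}{j!}\le \frac{A_h}{W!}.$$

*Step 3: take a ratio.* Put $\eta=4n^m/W!$. By (4), (5), the claim and $A_h/W!\ge1$, our estimates $\tilde z^c_\ell$ satisfy
$$\left|\tilde z^c_\ell-N^c\,\Delta^\ell\psi(Wh)/\ell!\right|\le\eta A_h .$$
Choose $\ell$ to maximize $|\tilde z^{a_0}_\ell|$. By (5), this maximum is at least $(1/e-\eta)A_h\ge A_h/3$. Also $|\tilde z^a_\ell-\rho\tilde z^{a_0}_\ell|\le2\eta A_h$. Therefore
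$$\left|\frac{\tilde z^a_\ell}{\tilde z^{a_0}_\ell}-\rho\right|\le\frac{24\,n^m}{(m^2)!}<2^{-m^2}.$$
Lemma 1 completes the proof. ∎

**Corollary 4.** *For every symmetric cost function with polynomially bounded loss, subset betting prices are #P-hard. If the cost function is smooth, it is also #P-hard to compute its value, or the payment for a transaction, to a requested number of bits for rational quantities written in binary.*

*Proof.* Such a market maker is neutral and has saving 1. If $C$ is smooth, then $(C(Q+\lambda S)-C(Q))/\lambda$ is within $2^{\mathrm{poly}(n)}\lambda$ of the price of $S$. Taking $\lambda=2^{-\mathrm{poly}(n)}$ reduces pricing to one payment, or two values of $C$, computed to polynomially many bits. ∎

### 4.2 Pair Betting

The security $\langle i>j\rangle$ pays 1 when $\sigma(i)<\sigma(j)$.

**Theorem 5.** *For every neutral pair betting market maker with saving $n^{-\gamma}$, pricing within error $2^{-n^\delta}$ is #P-hard.*

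This time the reservoir consists of independent signs. We describe it abstractly, because Boolean betting will use it too. From now on put
$$W=Rm^5,\qquad M=R^2m^{10},\qquad\tau=Rm^{10}/6 .$$
By (1), $M=o(n^\delta)$.

Consider a random object, called the *core*, and uniform signs $s_1,\dots,s_M$ that are independent of each other and of the core. Let $H$ be an integer-valued function of the core whose distribution is symmetric about zero. Assume that its maximum $h$ satisfies
$$1\le h\le m^4,\qquad\Pr[H=h]\ge2^{-m^4}.\tag{7}$$
Put $B=s_1+\dots+s_M$ and $G=2WH+B$. Then $\mathbb EG=0$ and $\max G\ge M$.

**Lemma 6.** *Let $\mu$ be a probability measure whose density is a function of $G$. Let $X$ be a function of the core with $|X|\le1$, and let $f$ be a function of $B$ with $|f|\le M$.*

1. *With $\lambda_\ell=\binom M\ell\mathbb E[f\,s_1\cdots s_\ell]$, we have*
$$\mu(Xf)=\sum_{\ell=0}^M\lambda_\ell\,\mu(Xs_1\cdots s_\ell).$$
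2. *If $f=0$ whenever $|B|\le\tau$, and $\mathbb E[X\mid H=h]=\mathbb E[X\mid H=-h]=\xi$, then*
$$|\mu(Xf)-\xi\mu(f)|\le4M2^{-m^4}.$$
3. *If $\mu(G)\ge M/(3R)$, then $f^*=B\cdot\mathbf 1[|B|>\tau]$ satisfies $\mu(f^*)\ge1$.*

*Proof.* For part 1, expand $f$ as a multilinear polynomial in the signs. Both $f$ and the joint law under $\mu$ of the core and the signs are invariant under permuting the signs. So all monomials of the same degree contribute equally.

For part 2, fix an attained value $k$ of $G$, and put $j'=k-2Wh$. Suppose $-h\le i<h$ and $j=k-2Wi>\tau$ is a possible value of $B$. Since $4Wh\le\tau/2$, we have $\tau/2\le j'\le j-2W$. For possible values $x\ge\tau/2$,
$$\frac{\Pr[B=x+2]}{\Pr[B=x]}=\frac{M-x}{M+x+2}\le e^{-\tau/(2M)}.$$
Hence $\Pr[B=j]\le e^{-m^5/12}\Pr[B=j']$. On the other hand, $\Pr[G=k]\ge2^{-m^4}\Pr[B=j']$. Summing over $i$ with weights $\Pr[H=i]$ gives
$$\Pr[B>\tau,\ H<h\mid G=k]\le2^{m^4}e^{-m^5/12}\le2^{-m^4}.$$
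By symmetry, the same bound holds for the event $B<-\tau$, $H>-h$. The measure $\mu$ is a mixture of these conditional laws, so
$$\mu(|B|>\tau,\ |H|<h)\le2\cdot2^{-m^4}.$$
The event $|H|=h$ contributes zero to $\mu((X-\xi)f)$, because $f$ and the density depend only on $(H,B)$ and the core is independent of $B$. Since $|(X-\xi)f|\le2M$, part 2 follows.

For part 3, $\mu(f^*)\ge\mu(G)-2Wh-\tau\ge2\tau-\tau/4-\tau\ge1$. ∎

The coefficients satisfy $|\lambda_\ell|\le M2^M$. They can be computed in polynomial time by summing over the numbers of negative signs among the first $\ell$ and the last $M-\ell$. For $f^*$, which is odd, $\lambda_\ell=0$ whenever $\ell$ is even.

*Proof of Theorem 5.* Generate the uniform permutation by giving the candidates independent uniform locations $x_i\in[0,1]$ and sorting them. Define
$$\chi(i,j)=2\langle i>j\rangle-1,\qquad o(i,j,k)=\chi(i,j)+\chi(j,k)+\chi(k,i).$$
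The value $o(i,j,k)$ is $+1$ if $x_i,x_j,x_k$ are in increasing cyclic order on $\mathbb R/\mathbb Z$, and $-1$ otherwise.

*Step 1: the order.* Take an instance of Lemma 1(b), and put $L=2m^3$. Let $y_{-L}=a_0$. Choose new candidates $y_j,z_j$ for $-L<j\le M$, and one more new candidate $w$. Define
$$s_j=o(y_{j-1},z_j,y_j),\qquad d_j=(x_{y_j}-x_{y_{j-1}})\bmod1.$$
By rotation invariance, the pairs $(d_j,s_j)$ are independent of each other and of the locations of the $m$ original elements. Each $d_j$ is uniform, and $\Pr[s_j=1\mid d_j]=d_j$. So $s_j$ is a uniform sign, and given $s_j$ the density of $d_j$ at $d$ is $1+s_j(2d-1)$. For integers $k\ge1$, integration gives
$$\mathbb E\big[e^{2\pi\mathrm ikd_j}\mid s_j\big]=\frac{s_j}{\pi\mathrm ik}.\tag{8}$$

The core consists of the locations of the original elements and the $L$ signs $s_j$ with $j\le0$. Writing $\prec$ for the partial order, let
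$$H=\sum_{i\prec j}\chi(i,j)+\sum_{j\le0}s_j .$$
This is maximal exactly when the original elements form a linear extension and these $L$ signs are positive. Thus $h\le m^2+L$ and $\Pr[H=h]\ge2^{-L}/m!$, which gives (7). The reflection $x\mapsto1-x$ negates $H$, so its law is symmetric.

Apply Lemma 2 to $G=2WH+B$. We obtain the prices under some $\mu$ with $\mu(G)\ge M/(3R)$. Extend $\mu$ to locations by using the same density.

*Step 2: the prices we read.* For $c\in\{a,a_0\}$ and $k\ge1$, put
$$X^c_k=\cos\big(2\pi k(x_c-x_{a_0})\big)\prod_{j\le0}s_j .$$
Let $\ell\le M$ be positive and odd, and let $d=(x_{y_\ell}-x_c)\bmod1$. Averaging $o(c,w,y_\ell)$ over $x_w$ gives
$$2d-1=-\frac2\pi\sum_{k\ge1}\frac{\sin2\pi kd}k .$$
The partial sums are uniformly bounded, so we may take expectations term by term. Modulo 1, we have $d=x_{a_0}-x_c+\sum_{j\le\ell}d_j$. Since $L+\ell$ is odd, (8) yields
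$$\mathbb E[o(c,w,y_\ell)\mid\text{core},s_1,\dots,s_M]=\kappa_\ell\,s_1\cdots s_\ell\sum_{k\ge1}k^{-(L+\ell+1)}X^c_k,$$
where $\kappa_\ell=2(-1)^{(L+\ell-1)/2}\pi^{-(L+\ell+1)}$. The density of $\mu$ is a function of the conditioning variables. With $\lambda_\ell$ the coefficients of $f^*$, we therefore have
$$V^c:=\sum_{\ell\text{ odd}}\frac{\lambda_\ell}{\kappa_\ell}\,\mu\big(o(c,w,y_\ell)\big)=\sum_{k\ge1}k^{-L-1}\sum_\ell\lambda_\ell k^{-\ell}\mu(X^c_ks_1\cdots s_\ell).\tag{9}$$
The prices determine $V^c$ within $2^{O(M)}2^{-n^\delta}\le2^{-m^4}$.

Let $f_k$ be the expected value of $f^*$ when each of $s_1,\dots,s_M$ is independently kept with probability $1/k$ and otherwise redrawn. This operation multiplies monomials of degree $\ell$ by $k^{-\ell}$. Moreover $f_k$ is a function of $B$, and $|f_k|\le M$. By Lemma 6(1), the inner sum in (9) equals $\mu(X^c_kf_k)$. The terms with $k\ge2$ thus total at most $M2^{-L}$ in absolute value, and the term $k=1$ is $\mu(X^c_1f^*)$.

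Because $L$ is even, reflection preserves $X^c_1$. So Lemma 6(2) applies with $\xi^c=\mathbb E[X^c_1\mid H=h]$, and gives
$$V^c=\xi^c\mu(f^*)+O(M2^{-L}).$$
Here $\xi^{a_0}=1$, and $\mu(f^*)\ge1$ by Lemma 6(3). The ratio of our estimates of $V^a$ and $V^{a_0}$ is therefore $\xi^a+O(M2^{-L})$.

*Step 3: recover $\rho$.* Given $H=h$, the original elements form a uniform linear extension, independent of their sorted locations. The difference $x_a-x_{a_0}$ spans one gap between sorted locations with probability $1-\rho$, and two gaps with probability $\rho$. Hence
$$\xi^a=(1-\rho)g_1+\rho g_2,\qquad g_j=\mathbb E\cos(2\pi Z_j),\quad Z_j\sim\mathrm{Beta}(j,m+1-j).$$
The moments are $\mathbb EZ_j^p=\prod_{t=0}^{p-1}\frac{j+t}{m+1+t}$. The cosine series then computes $g_j$ to polynomially many bits in polynomial time. It also shows that
$$g_1-g_2=\frac{8\pi^2}{(m+1)(m+2)}+O(m^{-4})\ge m^{-2}.$$
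We obtain $\rho$ within $O(m^2M2^{-2m^3})<2^{-m^2}$. ∎

**Corollary 7.** *The conclusions of Corollary 4 hold for pair betting.*

The proof is the same, using Theorem 5.

## 5 Neutral Market Makers for Boolean Betting

An outcome is now a vector $x\in\{-1,1\}^n$ that records $n$ events. Fix a predicate $P:\{-1,1\}^k\to\{0,1\}$. In *$P$-betting*, the securities are $P(\pm x_{i_1},\dots,\pm x_{i_k})$, for distinct events and arbitrary signs. The Boolean markets of [5] are the cases in which $P$ is the disjunction or the conjunction of two arguments.

**Theorem 8.** *If $P$ depends on at least two arguments, then for every neutral $P$-betting market maker with saving $n^{-\gamma}$, pricing within error $2^{-n^\delta}$ is #P-hard. Otherwise, a neutral market maker with saving 1 can be run in polynomial time.*

*Proof.* If $P$ depends on at most one argument, the LMSR distribution is a product over the events, and its prices are easy to compute.

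Suppose that $P$ depends on at least two arguments. An affine function of signs with two nonzero coefficients takes at least three values, so $P$ is not affine. Hence some $I\subseteq\{1,\dots,k\}$ of size $d\ge2$ has
$$\kappa:=\sum_{z\in\{-1,1\}^k}P(z)\prod_{i\in I}z_i\ne0.$$
A change of variables gives
$$\sum_z\Big(\prod_{i\in I}z_i\Big)P(z_1x_1,\dots,z_kx_k)=\kappa\prod_{i\in I}x_i .$$
So $\kappa$ times any product of $d$ distinct events is an integer combination of securities.

Call a single event a *left variable* and a product of $d-1$ events a *right variable*. We use disjoint sets of events for different variables, so all variables are independent uniform signs. The product of a left and a right variable can be traded, up to the factor $\kappa$, and its expectation can be read from the prices.

Take an instance of Lemma 1(c). The core has left variables $u_0,\dots,u_m$, which represent the vertex set $\{i\ge1:u_i=u_0\}$. For each edge $\{i,j\}$, the core has three new right variables $v,v',v''$, and $H$ has the term
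$$(u_0+u_i)v+(u_0+u_j)v'+(u_i-u_j)v''.$$
This is a subdivided form of the usual triangle gadget for a two-literal clause. If the edge is uncovered, all three brackets vanish. If it is covered, exactly two are nonzero, and the term attains its maximum 4 for exactly two choices of $(v,v',v'')$.

It follows that, given $H=h$, the represented set is a uniform vertex cover. Negating all right variables negates $H$ and preserves the $u_i$. The core has $O(m^2)$ variables and $h\le2m^2$, so (7) holds. Thus $X=u_0u_1$ satisfies the hypothesis of Lemma 6(2) with $\xi=2\rho-1$.

For the reservoir, put $y_0=u_0$ and take new variables $y_1,\dots,y_M$, right for odd indices and left for even ones. The signs $s_j=y_{j-1}y_j$ are uniform and independent of each other and of the core. The construction uses $O(M)=o(n)$ events. Lemma 2, applied to $|\kappa|G$, gives the prices under some $\mu$ with $\mu(G)\ge M/(3R)$.

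Products of the signs telescope:
$$s_1\cdots s_\ell=u_0y_\ell,\qquad Xs_1\cdots s_\ell=u_1y_\ell.\tag{10}$$
For odd $\ell$, both are products of a left and a right variable. By Lemma 6(1), the prices determine $\mu(f^*)$ and $\mu(Xf^*)$ within $2^{O(M)}2^{-n^\delta}\le2^{-m^4}$. By parts 2 and 3, the ratio of the second estimate to the first is $2\rho-1+O(M2^{-m^4})$. ∎

**Corollary 9.** *The conclusions of Corollary 4 hold for $P$-betting whenever $P$ depends on at least two arguments.*

Again the proof is the same.

## 6 A Sharp Threshold for Bets on Two Events

We now let $P$ be the disjunction or the conjunction of two arguments, and ask how much an efficient neutral market maker can save. In these markets every payout is a polynomial of degree at most two in $x$. Conversely, the identity in the proof of Theorem 8 has $\kappa=\pm1$ for every nonempty $I$. So every such polynomial with integer coefficients is an order, up to a constant.

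### 6.1 Hardness Above the Threshold

**Theorem 10.** *Fix any $0<\gamma<1$ and $0<\delta\le1$. For every neutral market maker for these bets with saving $n^{-\gamma}$, pricing within error $2^{-n^\delta}$ is #P-hard.*

*Proof.* Let $n$ be a fixed power of $m$ with $\min(n^{1-\gamma},n^\delta)\ge m^{30}$. Build $G$ as in Theorem 8, but with $R=1$. Then $M=m^{10}$, and $g=\max G$ satisfies $g\le2M$ and $\Pr[G=g]\ge2^{-m^4-M}$.

Choose an even $N\in[n/3,n/2]$ and a power of two $K\in[Nm^{11},2Nm^{11})$. Let $Z$ be the sum of $N$ new events. Let $U\in\{0,\dots,K-1\}$ have $\log_2K$ further new events as its binary digits. Define
$$G'=KG+U+Z^2 .$$
We have $\mathbb EG'\ge0$, $\max G'-\mathbb EG'\ge N^2-N$ and $\max G'\le n^2$. Lemma 2, applied to $2G'$, gives the prices under some $\mu$ with
$$\mu(G')\ge n^{-\gamma}(N^2-N)/3\ge K(g+1)+1 .$$
Consequently $\mu\big(G'\ge K(g+1)\big)\ge n^{-2}$.

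Fix an attained value $k\ge K(g+1)$ of $G'$. Put $y=k-K(g+1)$, so that $0\le y<N^2$. Since $U$ is uniform,
$$\Pr[G=g,\ G'=k]=K^{-1}\Pr[G=g]\Pr[y<Z^2\le y+K],$$
$$\Pr[G<g,\ G'=k]\le K^{-1}\Pr[Z^2>y+K].$$
Let $z_0\le N$ be the least positive even integer with $z_0^2>y$. Then $z_0^2\le y+4N\le y+K$. For even $z$ with $0\le z\le N-2$,
$$\frac{\Pr[Z=z+2]}{\Pr[Z=z]}=\frac{N-z}{N+z+2}\le\exp\left(-\frac{(z+2)^2-z^2}{4N}\right).$$
So every $z$ with $z^2>y+K$ has $\Pr[Z=z]\le e^{1-m^{11}/4}\Pr[Z=z_0]$. Therefore
$$\frac{\Pr[G<g,\ G'=k]}{\Pr[G=g,\ G'=k]}\le(N+1)\,2^{m^4+M}e^{1-m^{11}/4}\le1.$$
Since $G=g$ implies $B=M$, we conclude that $\mu(B=M)\ge1/(2n^2)$.

The marginal of $\mu$ on the events used in $G$ has a density that is a function of $G$. Apply Lemma 6 to this marginal with $f=\mathbf 1[B=M]$ and $X=u_0u_1$. All variables are now single events, so the expectations of (10) can be read from the prices for every $\ell$. We obtain $\mu(f)$ and $\mu(Xf)$ within $2^{-m^4}$. Their ratio gives $2\rho-1$ within $O(n^2M2^{-m^4})<2^{-m^2}$. ∎

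### 6.2 An Efficient Market Maker

**Theorem 11.** *There is a neutral market maker for these bets with saving $1/(200n)$ whose prices and charges can be computed in time polynomial in the input length and the number of bits requested.*

*Proof.* Put $\theta=1/100$. For a payout $Q$, let $q=Q-\mathbb EQ$ and $r=\sqrt{1+\mathbb Eq^2}$. We charge the increments of
$$C(Q)=\mathbb EQ+\theta r+\theta^2\,\frac{\mathbb Eq^3}{r^2}$$
and quote its directional derivatives. These quantities involve one square root and expectations of polynomials of degree at most six, so they can be computed in polynomial time.

Bonami's inequality [3; 12, Chapter 9] states that $\|p\|_4\le3\|p\|_2$ for a polynomial $p$ of degree at most two in uniform signs. By Hölder's inequality, any three such polynomials satisfy
$$|\mathbb E\,p_1p_2p_3|\le9\|p_1\|_2\|p_2\|_2\|p_3\|_2 .\tag{11}$$

*The quotes are binding.* It suffices to show that $C$ is convex on polynomials of degree at most two. For $w=(t,q)$ with $t\in\mathbb R$, write $\|w\|^2=t^2+\mathbb Eq^2$ and $T(w_1,w_2,w_3)=\mathbb E\,q_1q_2q_3$. The function
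$$\Phi(w)=\|w\|+\theta\,T(w,w,w)/\|w\|^2$$
is positively homogeneous of degree one, so its Hessian at $w\neq0$ annihilates $w$. For orthogonal unit vectors $w$ and $v$, inequality (11) shows that its second derivative at $w$ in direction $v$ is
$$1+\theta\big(6T(w,v,v)-2T(w,w,w)\big)\ge1-72\theta>0 .$$
So the Hessian is positive semidefinite away from zero, and $C(Q)=\mathbb EQ+\theta\Phi(1,q)$ is convex.

*The market maker is neutral.* Put $z=q/r$. The derivative of $C$ in the direction of a security $S$ is $\mathbb E[S\psi]$, where
$$\psi=1+\theta z+\theta^2\big(3z^2-3\mathbb Ez^2-2z\,\mathbb Ez^3\big).$$
This function has mean one and is constant on the level sets of $Q$. Since $\mathbb Ez^2\le1$ and $|\mathbb Ez^3|\le9$,
$$\psi\ge1-3\theta^2-1.18\,\theta|z|+3\theta^2z^2>0.$$
Thus $\psi$ is a probability density.

*The saving.* By (11), $C(Q)-\mathbb EQ\ge\theta(1-9\theta)r\ge r/200$. The polynomial $q$ has at most $n^2$ monomials, so Cauchy–Schwarz gives $\max q\le n\|q\|_2\le nr$. The loss is therefore
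$$\max Q-C(Q)+C(0)\le\Big(1-\frac1{200n}\Big)(\max Q-\mathbb EQ)+\theta .\qquad∎$$

## 7 Conclusions

The hardness found for LMSR is shared by every neutral market maker that appreciably reduces its loss. This holds for subset betting, for pair betting, and for every Boolean predicate that depends on two or more events. Unless every #P function can be computed in polynomial time, a designer who wants efficient, high-precision, consistent prices and polynomially bounded loss must sometimes favor one outcome over another on which the same amount is owed.

Two questions remain open. We determined the threshold exponent for conjunctions and disjunctions of two events, but we do not know it for the permutation markets. It would also be interesting to extend Theorem 5 to every nontrivial predicate on relative orders, as the counting dichotomy of Liu and Meng [11] suggests.
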